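# A SCALING PROOF OF THE PYTHAGOREAN RELATIONSHIP IN STEIN-TYPE ESTIMATION OF LOCATION VECTORS

Claude

*Autonomous unpublished manuscript*

Ohnishi and Yanagimoto obtained a Pythagorean relationship between the likelihood estimating function and a Stein-type estimating function. It holds for every location family in dimension $p\ge 3$ with a $\mathcal C^1$ density and finite Fisher information. We prove it by comparing one integrable function with its rescaling by the factor two. No boundary term arises, and neither the density nor the singular Coulomb potential has to be approximated. The proof also covers their general theorem on $\mathcal C^1$ weight functions, under their two integrability conditions and without their condition at infinity. It extends to finitely many positive point-charges.

*Key words and phrases:* Coulomb potential function, estimating function, Hardy's inequality, James-Stein estimator, Pythagorean relationship, scale family.

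## 1. Introduction

The risk of the estimator of James and Stein (1961) is usually computed from the identity of Stein (1981), which is tied to the normal distribution. Liang and Waclawiw (1990) studied shrinkage through estimating functions. In that framework, Ohnishi and Yanagimoto (2003) found an exact risk formula that requires neither normality nor symmetry nor moments.

Let $p\ge3$, and let $\boldsymbol x\in\mathbb R^p$ have a $\mathcal C^1$ density $f(\boldsymbol x-\boldsymbol\mu)$ with finite Fisher information. Fix $\boldsymbol m\in\mathbb R^p$ and write $u_C(\boldsymbol x)=\|\boldsymbol x\|^{2-p}$ for the Coulomb potential function. The likelihood and the Stein-type estimating functions are

$$
(1.1)\qquad \boldsymbol G_M=-\nabla\log f(\boldsymbol x-\boldsymbol\mu),\qquad 
\boldsymbol G_S=\boldsymbol G_M+\nabla\log u_C(\boldsymbol x-\boldsymbol m),
$$

where gradients are taken in $\boldsymbol x$. The main result of Ohnishi and Yanagimoto is the Pythagorean relationship

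$$
(1.2)\qquad E\big[\|\boldsymbol G_M\|^2\big]=E\big[\|\boldsymbol G_S\|^2\big]+E\big[\|\boldsymbol G_M-\boldsymbol G_S\|^2\big].
$$

This is their Theorem 3.2. They deduce it from their Theorem 3.1, in which the density is replaced by a weight function $g$ that need not be integrable. The purpose of this paper is to give a simpler proof of both theorems.

The original proof applies Green's formula to a large ball with a small ball removed, and then takes the limits of two surface integrals. Shorter arguments are available in the literature on Hardy's inequality. Indeed, with $g=\psi^2$ and $\boldsymbol m=\boldsymbol 0$, the relationship becomes the known identity

$$
\int\|\nabla\psi\|^2d\boldsymbol x
=\int\Big\|\nabla\psi+\frac{p-2}{2}\frac{\boldsymbol x}{\|\boldsymbol x\|^2}\psi\Big\|^2d\boldsymbol x
+\frac{(p-2)^2}{4}\int\frac{\psi^2}{\|\boldsymbol x\|^2}\,d\boldsymbol x .
$$

Machihara, Ozawa and Wadade (2016) review its history and treat it as an orthogonality relation, as we also do. They use polar coordinates and integration by parts. Cazacu (2020, Section 2.1) presents the "two lines" argument based on the divergence of $\boldsymbol x/\|\boldsymbol x\|^2$, and notes that the singularity has to be treated separately, for instance by regularization. Closest to our argument is the proof of Hardy's inequality by García Azorero and Peral Alonso (1998), who integrate the derivative of $\psi(t\boldsymbol x)^2$ over $1\le t<\infty$. See also Ozawa and Sasaki (2009) for the connection with dilations. These three proofs are carried out for smooth functions of compact support. To reach the functions considered here, each needs a second stage, such as approximation in a Sobolev space.

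We keep the idea of differentiating along dilations, but integrate only over $1\le t\le2$. With the Jacobian included, the two endpoint terms have equal integrals and cancel. This has two advantages. First, the second stage disappears, since nothing has to be shown to vanish, either at the singular point or at infinity. The calculation applies to $g$ itself and uses only the fundamental theorem of calculus, a linear substitution and Fubini's theorem. Secondly, the surface condition in the original Theorem 3.1 is never used, so it can be deleted there and need not be verified for (1.2).

The paper is arranged as follows. Section 2 contains the one lemma that we need, and Section 3 proves the two theorems. These two sections form the complete proof. Section 4 treats several point-charges, and Section 5 gives a statistical reading of the argument.

## 2. A change of scale

Throughout, $p\ge3$, and integrals without a stated domain are over $\mathbb R^p$. For a function $h$ on $\mathbb R^p$, set

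$$
Dh(\boldsymbol x)=p\,h(\boldsymbol x)+\boldsymbol x\cdot\nabla h(\boldsymbol x).
$$

The following lemma is a form, for a scale parameter, of the classical fact that a score has mean zero.

**LEMMA 2.1.** *Let $h$ be of class $\mathcal C^1$ outside a finite subset of $\mathbb R^p$. If $h$ and $Dh$ are integrable, then $\int Dh\,d\boldsymbol x=0$.*

PROOF. For almost every $\boldsymbol x$, the segment from $\boldsymbol x$ to $2\boldsymbol x$ misses the finite set. For such $\boldsymbol x$, the derivative of $t^ph(t\boldsymbol x)$ on $1\le t\le 2$ is $t^{p-1}(Dh)(t\boldsymbol x)$, so that

$$
(2.1)\qquad 2^ph(2\boldsymbol x)-h(\boldsymbol x)=\int_1^2t^{p}\,(Dh)(t\boldsymbol x)\,\frac{dt}{t}.
$$

Integrate over $\boldsymbol x$, using $\int t^p\varphi(t\boldsymbol x)\,d\boldsymbol x=\int\varphi\,d\boldsymbol x$ for integrable $\varphi$. The left-hand side gives $0$, and the right-hand side gives $(\log2)\int Dh\,d\boldsymbol x$. Fubini's theorem applies because the same calculation with $|Dh|$ gives $(\log 2)\int|Dh|\,d\boldsymbol x<\infty$. □

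## 3. The Pythagorean relationship

Let $g:\mathbb R^p\to[0,\infty)$ be of class $\mathcal C^1$, and put

$$
\boldsymbol S=\nabla\log g(\boldsymbol x),\qquad 
\boldsymbol V=\nabla\log u_C(\boldsymbol x-\boldsymbol m)=-(p-2)\frac{\boldsymbol x-\boldsymbol m}{\|\boldsymbol x-\boldsymbol m\|^2}.
$$

Thus $\boldsymbol S-\boldsymbol V=\nabla\log\{g(\boldsymbol x)/u_C(\boldsymbol x-\boldsymbol m)\}$. If $g$ has zeros, we set $\boldsymbol S=\boldsymbol 0$ there. Since a zero of $g$ is a minimum, $g\boldsymbol S=\nabla g$ holds everywhere.

**THEOREM 3.1.** *Assume that*

$$
(3.1)\qquad \int\|\boldsymbol S\|^2g\,d\boldsymbol x<\infty
$$

*and*

$$
(3.2)\qquad \int\|\boldsymbol x-\boldsymbol m\|^{-2}g\,d\boldsymbol x<\infty .
$$

*Then*

$$
(3.3)\qquad \int\|\boldsymbol S\|^2g\,d\boldsymbol x=\int\|\boldsymbol S-\boldsymbol V\|^2g\,d\boldsymbol x+\int\|\boldsymbol V\|^2g\,d\boldsymbol x .
$$

PROOF. Take $\boldsymbol m$ as the origin and let $h=g/\|\boldsymbol x\|^2$, which is integrable by (3.2). For $\boldsymbol x\neq\boldsymbol 0$,

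$$
(\boldsymbol S-\boldsymbol V)\cdot\boldsymbol V\,g
=-(p-2)\,\frac{\boldsymbol x\cdot\nabla g+(p-2)g}{\|\boldsymbol x\|^2}
=-(p-2)\,Dh .
$$

The left-hand side is integrable by (3.1), (3.2) and the Schwarz inequality. By Lemma 2.1 its integral is zero. Hence $\boldsymbol S-\boldsymbol V$ and $\boldsymbol V$ are orthogonal in $L^2(g\,d\boldsymbol x)$, which gives (3.3). □

The statement for location families follows at once.

**THEOREM 3.2.** *Let $f$ be a $\mathcal C^1$ density on $\mathbb R^p$ with a finite Fisher information matrix. Then (1.2) holds for all $\boldsymbol\mu,\boldsymbol m\in\mathbb R^p$, and its three terms are finite.*

PROOF. Take $g(\boldsymbol x)=f(\boldsymbol x-\boldsymbol\mu)$, so that $\boldsymbol G_M=-\boldsymbol S$ and $\boldsymbol G_S=\boldsymbol V-\boldsymbol S$. The integral in (3.1) is the trace of the Fisher information matrix. The integral in (3.2) is at most

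$$
1+\Big(\max_{\|\boldsymbol x-\boldsymbol m\|\le1}g(\boldsymbol x)\Big)\int_{\|\boldsymbol y\|\le1}\|\boldsymbol y\|^{-2}d\boldsymbol y,
$$

which is finite since $p\ge3$. Now (3.3) is (1.2). □

Theorem 3.1 of Ohnishi and Yanagimoto (2003) has the further hypothesis that the flux of $g(\boldsymbol x)(\boldsymbol x-\boldsymbol m)/\|\boldsymbol x-\boldsymbol m\|^2$ through the sphere $\|\boldsymbol x\|=K$ tends to zero as $K\to\infty$. Most of their proof of Theorem 3.2 is spent on checking it. The argument above shows that this hypothesis is unnecessary.

*Example 3.1.* For $\mathcal N_p(\boldsymbol\mu,I_p)$ we have $\boldsymbol G_M=\boldsymbol x-\boldsymbol\mu$ and $\boldsymbol G_S=\hat{\boldsymbol\mu}_S-\boldsymbol\mu$, where $\hat{\boldsymbol\mu}_S=\boldsymbol x+\boldsymbol V$ is the James-Stein estimator. Theorem 3.2 gives the familiar risk formula

$$
E\big[\|\hat{\boldsymbol\mu}_S-\boldsymbol\mu\|^2\big]=p-(p-2)^2E\big[\|\boldsymbol x-\boldsymbol m\|^{-2}\big].
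$$

## 4. Multiple shrinkage case

Corollaries 6.1 and 6.2 of Ohnishi and Yanagimoto (2003) concern several point-charges, and are related to the multiple shrinkage estimation of George (1986). The potential is then no longer homogeneous about any one point. Nevertheless, it suffices to apply Lemma 2.1 once at each charge, and again no surface condition is needed.

Let $\alpha_1,\dots,\alpha_k>0$, and let $\boldsymbol m_1,\dots,\boldsymbol m_k$ be distinct points. Away from these points, set

$$
u_i=\alpha_iu_C(\boldsymbol x-\boldsymbol m_i),\qquad u=\sum_{i=1}^ku_i,\qquad w_i=\frac{u_i}{u},\qquad \boldsymbol V_i=\nabla\log u_i .
$$

Then $\boldsymbol W=\nabla\log u=\sum_iw_i\boldsymbol V_i$ is a convex combination of the $\boldsymbol V_i$.

**PROPOSITION 4.1.** *Let $g\ge0$ be of class $\mathcal C^1$. Assume (3.1) and $\int\|\boldsymbol W\|^2g\,d\boldsymbol x<\infty$. Then*

$$
(4.1)\qquad \int\|\boldsymbol S\|^2g\,d\boldsymbol x=\int\|\boldsymbol S-\boldsymbol W\|^2g\,d\boldsymbol x+\int\|\boldsymbol W\|^2g\,d\boldsymbol x .
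$$

PROOF. We first check (3.2) at each $\boldsymbol m_i$. As $\|\boldsymbol x\|\to\infty$, every $\boldsymbol x\cdot\boldsymbol V_j$ tends to $2-p$, and hence so does $\boldsymbol x\cdot\boldsymbol W$. Thus $\|\boldsymbol W\|\ge(p-2)/(2\|\boldsymbol x\|)$ outside a large ball, and $g/\|\boldsymbol x-\boldsymbol m_i\|^2$ is integrable there. It is integrable on the ball because $g$ is continuous and $p\ge3$.

Fix $i$, take $\boldsymbol m_i$ as the origin, and let

$$
h=\frac{w_i\,g}{\|\boldsymbol x\|^2}=\alpha_i\|\boldsymbol x\|^{-p}\,\frac gu .
$$

This function is integrable, and it is $\mathcal C^1$ away from the $k$ charges. We have $Dh=\alpha_i\|\boldsymbol x\|^{-p}\,\boldsymbol x\cdot\nabla(g/u)$ and $\nabla(g/u)=(g/u)(\boldsymbol S-\boldsymbol W)$. Therefore

$$
(\boldsymbol S-\boldsymbol W)\cdot w_i\boldsymbol V_i\,g=-(p-2)\,Dh .
$$

The left-hand side is integrable by the Schwarz inequality, so its integral is zero by Lemma 2.1. Summing over $i$ shows that $\boldsymbol S-\boldsymbol W$ is orthogonal to $\boldsymbol W$ in $L^2(g\,d\boldsymbol x)$. □

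**COROLLARY 4.1.** *If $f$ is a $\mathcal C^1$ density with a finite Fisher information matrix, then (4.1) holds for $g(\boldsymbol x)=f(\boldsymbol x-\boldsymbol\mu)$.*

PROOF. By the proof of Theorem 3.2, $\boldsymbol S$ and every $\boldsymbol V_i$ belong to $L^2(g\,d\boldsymbol x)$. So does $\boldsymbol W$, since $\|\boldsymbol W\|\le\sum_i\|\boldsymbol V_i\|$. □

## 5. Scale-family views

We close by reading the proof in terms of estimating functions. Let $g$ be positive and satisfy the assumptions of Theorem 3.1 with $\boldsymbol m=\boldsymbol 0$. Condition (3.2) says that $g(\boldsymbol x)/\|\boldsymbol x\|^2$ can be normalized to a density, even when $g$ itself cannot. This density generates the scale family

$$
q(\boldsymbol x;t)=\frac{t^{p-2}\,g(t\boldsymbol x)}{c\,\|\boldsymbol x\|^2}\quad(t>0),\qquad c=\int\frac{g(\boldsymbol x)}{\|\boldsymbol x\|^2}\,d\boldsymbol x .
$$

Its likelihood estimating function at $t=1$ is

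$$
\frac{\partial}{\partial t}\log q(\boldsymbol x;t)\Big|_{t=1}=p-2+\boldsymbol x\cdot\nabla\log g(\boldsymbol x).
$$

The mean of this function under $q(\,\cdot\,;1)$ is $c^{-1}\int Dh\,d\boldsymbol x$, with $h$ as in the proof of Theorem 3.1. Hence the Pythagorean relationship for the location problem is equivalent to the unbiasedness of the likelihood estimating function in this auxiliary scale problem. In the James-Stein constant $p-2$, the term $p$ comes from the Jacobian and the term $-2$ from the weight $\|\boldsymbol x\|^{-2}$. For a general treatment of Stein-type identities obtained by differentiating in a parameter, including a scale parameter, see Ley and Swan (2013).
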